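# Lower Bounds for Updating Projections onto Permutahedra

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean projection of $z\in\mathbb R^n$ onto the permutahedron $\mathcal{PH}(c)$ can be computed in $O(n\log d)$ time, where $d$ is the number of distinct entries of $c$. We ask how much of this work can be saved when $z$ changes one coordinate at a time and single coordinates of the projection are requested to inverse-polynomial accuracy. Time $\tilde O(d)$ per operation always suffices. Assuming the Online Matrix-Vector (OMv) conjecture, we show that the exponent of $d$ cannot be lowered, even with polynomial preprocessing. When $c$ lists $1,\dots,d$ equally often, the optimal time under OMv is $\min\{d,n/d\}$ up to subpolynomial factors, so the hardest such polytope has $d=\sqrt n$.

The lower bound applies to general $c$ through the way straight lines cross its graph. For polynomial-size vectors in which every value occurs at least $d$ times, we prove a converse. Under OMv, $\tilde O(d)$ can be improved by a polynomial factor exactly when every line meets polynomially fewer than $d$ steps of the graph. For algorithms that retain only $\tilde O(d)$ bits besides the sorted prefix sums of $z$, the bound $\tilde O(d)$ is unconditionally optimal in the worst case, up to logarithmic factors.

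## 1 Introduction

Permuting the entries of a vector $c\in\mathbb R^n$ in all possible ways and taking the convex hull gives the permutahedron $\mathcal{PH}(c)$. The simplex and the polytope of rankings are the best known examples. Lim and Wright (2016) showed that the projection

$$x'=\operatorname*{arg\,min}_{x\in\mathcal{PH}(c)}\ \|x-z\|_2^2 \tag{1}$$

can be computed in $O(n\log d)$ time when $c$ has $d$ distinct entries. Their algorithm, `MergeAndPool`, also handles other Bregman divergences.

Online learning and stochastic optimization call for a long sequence of such projections, and with sparse gradients consecutive inputs differ in few coordinates. We therefore study problem (1) under two operations: `Update` overwrites one coordinate of $z$, and `Query` returns one coordinate of $x'$.

`MergeAndPool` combines solved intervals along a tree of depth $O(\log d)$, so one might hope to repair a single path of that tree after each update. The obstacle is that one update can shift the ranks of all other entries of $z$, and so change which entry of $c$ each of them is paired with.

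Our main contribution is to show when this obstacle is unavoidable. What matters is *how often a straight line can cross the graph of $c$*. We measure this by the number $\kappa(c)$ of steps of the graph that one line can meet, and by a robust version $\nu(c)$ (Definition 3.1). We show that a sequence of projections can simulate Boolean matrix-vector products of dimension $\nu(c)-3$. Table 1 lists the consequences.

| Vector $c$ | Upper bound | Lower bound (OMv) |
|---|---|---|
| Arbitrary | $\tilde O(d)$ | $\nu(c)$ |
| Worst case, $d\le\sqrt n$ | $\tilde O(d)$ | $d$ |
| $1,\dots,d$, each $n/d$ times | $\tilde O(\min\{d,n/d\})$ | $\min\{d,n/d\}$ |
| Every value at least $d$ times | $\tilde O(\kappa^{1/6}d^{5/6})$ | $\kappa(c)$ |

Table 1: Amortized time per operation for Euclidean projection, after polynomial preprocessing. The notation $\tilde O$ hides powers of $\log n$. Lower bounds omit subpolynomial factors and refer to polynomial-time computable families of vectors and inverse-polynomial accuracy. The upper bounds are deterministic and exact.

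The bound for a single projection grows steadily from the simplex to the standard permutahedron $\mathcal{PH}((n,\dots,1))$. Under updates, both of these take polylogarithmic time, while rankings into $\sqrt n$ equal groups need about $\sqrt n$.

We also prove an unconditional lower bound for algorithms with bounded memory, and a reduction from $(\min,+)$-convolution for $d=n$. The OMv and bounded-memory bounds extend to signed permutahedra. After an affine change of $c$, they also extend to smooth uniformly separable Bregman divergences.

Section 2 fixes notation. Section 3 gives the reduction, and Section 4 derives the lower bounds. Section 5 contains the matching algorithms, and Section 6 treats vectors with small $\kappa(c)$.

**Prior Work.** Problem (1) reduces to isotonic regression (Negrinho and Martins, 2014; Zeng and Figueiredo, 2014), and Lim and Wright (2016) extended the reduction to Bregman divergences. Combettes and Pokutta (2021) compare projection with linear minimization and list $O(n\log n)$ bounds for both on the permutahedron.

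For sequences of projections, Duchi et al. (2008) perform sparse projected steps on the $\ell_1$-ball in logarithmic time per changed coordinate. Moondra et al. (2021) reuse information between nearby projections onto submodular base polytopes. We know of no earlier polynomial lower bound for updating a projection onto a permutahedron.

The OMv conjecture is due to Henzinger et al. (2015). Writing a matrix into a sequence is a standard device in reductions from it; see their treatment of prefix sums and the string problems of Clifford et al. (2018). Our task is to do this inside a sorted vector, for a prescribed polytope. Alman and Vassilevska Williams (2026) recently refuted the 3SUM, APSP and $(\min,+)$-convolution hypotheses and some hinted variants of OMv, but not OMv itself.

Our bounded-memory bound is an analogue of the succinct matrix-vector bounds of Chakraborty et al. (2018). Its proof is a direct product argument in the style of Nisan et al. (1999). The algorithms of Section 5 adapt the dynamic convex hulls of Overmars and van Leeuwen (1981).

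**Consequences for online learning with sparse losses.** With a Euclidean regularizer and a fixed step size, the Follow-The-Regularized-Leader iterate is the projection of a multiple of the cumulative loss. For sparse losses of unrestricted size, reading coordinates of this iterate is the problem studied here.

In contrast, a coordinate of a vertex that maximizes $\langle z,x\rangle$ needs only a rank query. Membership of $z$ in $\mathcal{PH}(c)$ can also be maintained in polylogarithmic time for every $c$ (Proposition 5.3). Under OMv, projection is thus polynomially harder than both tasks. Our bounds concern the iterate itself, and not the time needed to obtain low regret by other methods.

## 2 Preliminaries

**Tiers and Steps.** Let $c_1\ge\dots\ge c_n$ take the distinct values $t_1>\dots>t_d$. The value $t_j$ occupies the ranks $e_{j-1}<i\le e_j$, which form *tier* $j$. Its *length* is $e_j-e_{j-1}$, and its *step* is the segment $[e_{j-1},e_j]\times\{t_j\}$. We write $\kappa(c)$ for the largest number of steps met by one line.

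The vector $c^{d,m}$ has $d$ tiers of length $m$, with values $d,\dots,1$. The midpoints of its steps are collinear, so $\kappa(c^{d,m})=d$.

The prefix sums $C_k=c_1+\dots+c_k$ are concave in $k$. With $a_j=C_{e_j}-t_je_j$, we have

$$C_k\le a_j+t_jk,\quad\text{with equality for } e_{j-1}\le k\le e_j. \tag{2}$$

**The Dual Solution.** Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the sorted entries of $z$, with ties broken by index. Let $Z_k$ be their prefix sums, and put $G_k=C_k-Z_k$ for $0\le k\le n$. The entry of rank $r$ is projected to $z_{(r)}+y_r$, where $y$ is the isotonic regression of $(c_k-z_{(k)})_k$ (Lim and Wright, 2016). Equivalently, $y_r$ is the slope on $[r-1,r]$ of the greatest convex minorant of $G$ (Barlow et al., 1972).

**Lemma 2.1.** *The function*
$$\psi_r(\lambda)=\min_{k<r}(G_k-\lambda k)-\min_{k\ge r}(G_k-\lambda k)$$
*is continuous and piecewise linear with slopes in $[1,n]$, and its root is $y_r$.*

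*Proof.* Each slope is $k'-k$ for some $k<r\le k'$. The supporting line of slope $y_r$ touches $G$ at an index below $r$ and at an index at least $r$. ∎

**Model.** We use a RAM with $O(\log n)$-bit words. The entries of $c$ are integers, and those of $z$ are fractions with a common denominator. All these integers have magnitude $n^{O(1)}$.

The *cost* of an algorithm is its amortized time per operation after preprocessing. An algorithm is *$\epsilon$-close* if, on each fixed sequence of operations, each answer has error less than $\epsilon$ with probability at least $2/3$. A *family* consists of one vector $c$ with $d$ tiers for every $d$, computable in time $d^{O(1)}$. We write $[N]=\{1,\dots,N\}$.

**The OMv Conjecture.** An algorithm receives $M\in\{0,1\}^{N\times N}$ and then $N$ Boolean vectors $u$. It must output each Boolean product $Mu$ before seeing the next vector. The conjecture states that no algorithm with error probability $1/3$ takes total time $O(N^{3-\delta})$ for a constant $\delta>0$. It implies the same statement when $M$ may first be preprocessed for polynomial time (Henzinger et al., 2015, Theorem 2.2).

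## 3 Reduction from Matrix-Vector Multiplication

For a line $\ell(i)=\beta-\sigma i$, let $L_k=\sum_{i=1}^k\ell(i)$ and $W_k=C_k-L_k$.

**Definition 3.1.** *An index $k$ is a* valley of radius $K\ge1$ *for $\ell$ if $K\le k\le n-K$ and $W_k<W_{k'}$ whenever $0<|k-k'|\le K$. We let $\nu(c)$ be the largest $K$ such that some line has at least $K$ valleys of radius $K$, or $0$ if there is no such $K$.*

At a valley, $\ell(k)>c_k\ge c_{k+1}>\ell(k+1)$. Hence $\sigma>0$, and the line meets a step between $k$ and $k+1$. This gives $\nu(c)\le\kappa(c)$. For long tiers the two parameters are comparable.

**Lemma 3.2.** *If all tiers have length at least $m$, then $\nu(c)\ge\frac14\min\{\kappa(c),m\}-3$.*

*Proof.* We may assume $\kappa,m>12$. A line meeting $\kappa$ steps then has finite negative slope. Either at least $\kappa/2$ of its crossings lie in the left halves of their steps, or at least $\kappa/2$ lie in the right halves.

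Translate the line horizontally toward the other half, by a distance in $(m/4-1,m/4]$ chosen so that no crossing has an integer abscissa. Each selected crossing $\xi$ is now more than $m/4-1$ from both ends of its step. Along that step, $W$ strictly decreases up to $\lfloor\xi\rfloor$ and strictly increases afterwards. This gives at least $\kappa/2$ valleys of radius $\lfloor m/4-2\rfloor$. ∎

The reduction slides a window of length $n$ along a longer sorted sequence. Given numbers $H_0,\dots,H_{n+K}$, put

$$b_l=\ell(l)+H_l-H_{l-1}\qquad(1\le l\le n+K),$$

and suppose that $b$ is nonincreasing. For $0\le s\le K$, let $z^s$ hold $b_l$ in coordinate $l$ (modulo $n$), for $s<l\le s+n$. Passing from $z^s$ to $z^{s+1}$ takes one update. Since $L_{k+s}-L_s=L_k-\sigma sk$, the vector $z^s$ satisfies

$$G_k-\sigma sk=W_k-H_{k+s}+H_s. \tag{3}$$

One update therefore moves $H$ by one position past all the valleys at once. We store one column of $M$ at each valley.

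**Theorem 3.3.** *Suppose $\nu(c)\ge N+3$. There is an $\epsilon$ with $1/\epsilon\le n^{O(1)}$ for which the following holds. From $c$ and $M\in\{0,1\}^{N\times N}$ we can compute an initial vector $z$ in polynomial time. Each Boolean product $Mu$ can then be obtained from $O(N)$ operations whose answers have error less than $\epsilon$.*

*Proof.* Put $K=N+3$.

*Choosing the line.* Being a valley is a system of strict linear inequalities in $(\beta,\sigma)$. There are $O(n^2)$ inequalities in total, with integer coefficients of magnitude $n^{O(1)}$. By examining the open cells of their arrangement, we find in polynomial time a line with valleys $k_0<\dots<k_N$ of radius $K$. We may take $\beta$ and $\sigma$ to have a common denominator $Q$, with $Q,|\beta|,\sigma\le n^{O(1)}$.

Let $\eta=1/(10Q)$ and $\epsilon=\eta/n$. Then $\sigma\ge10\eta$, and unequal values of $W$ differ by at least $10\eta$. Valleys are more than $K$ apart, so the intervals $J_j=[k_j,k_j+K]$ are disjoint.

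*Leveling the valleys.* Extend $c$ to all integers by repeating $c_1$ and $c_n$, and extend $C,L,W$ through their increments. Define

$$V_l=\min_{0\le s\le K}W_{l-s}.$$

For fixed $s$, the sequence $L_l+W_{l-s}=C_{l-s}+(L_l-L_{l-s})$ is a concave sequence plus an affine one. Hence $L+V$ is concave. For $l\in J_j$, the range $[l-K,l]$ contains $k_j$ and stays within distance $K$ of it. Therefore

$$V_l=W_{k_j}\qquad(l\in J_j). \tag{4}$$

*Writing the matrix.* For $2\le s\le K-2$, set

$$E_{k_0+s}=3\eta,\qquad E_{k_j+s}=2\eta\,(M_{s-1,j}+u_j)\quad(j\in[N]).$$

Set $E_l=0$ elsewhere, and take $H=V+E$.

Without $E$, the sequence $b$ would be nonincreasing, because $L+V$ is concave. By (4), it would equal $\ell(l)$ for $k_j<l\le k_j+K$. Adding $E$ leaves the first and last of these entries unchanged and moves the others by at most $4\eta<\sigma/2$. So $b$ is nonincreasing.

Changing $u_j$ changes only $b_{k_j+2}$ and $b_{k_j+K-1}$. The initial vector is $z^0$ with $u=0$.

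*Reading the product.* Fix $2\le s\le K-2$, and let $D_k=W_k-V_{k+s}-E_{k+s}$. By (3), $D_k$ differs from $G_k-\sigma sk$ by a constant. By (4), $D_{k_j}=-E_{k_j+s}$.

Every other $k$ has $D_k\ge0$. If $E_{k+s}=0$, this follows from the definition of $V$. Otherwise $k+s\in J_j$ for some $j$, and $0<|k-k_j|\le K$. Then $W_k-V_{k+s}=W_k-W_{k_j}\ge10\eta>E_{k+s}$.

Let $r=k_0+1$. The minimum of $D_k$ over $k<r$ is $-3\eta$. The minimum over $k\ge r$ is $-4\eta$ if $(Mu)_{s-1}=1$, and is at least $-2\eta$ otherwise. Thus $\psi_r(\sigma s)=\eta$ in the first case and $\psi_r(\sigma s)\le-\eta$ in the second. Lemma 2.1 gives

$$y_r\le\sigma s-\epsilon\ \text{ if }(Mu)_{s-1}=1,\qquad y_r\ge\sigma s+\epsilon\ \text{ otherwise.}$$

The entry of rank $r$ is $b_{r+s}$, held in coordinate $r+s$. Algorithm 1 therefore computes $Mu$. ∎

**Algorithm 1** `Multiply`

```
Input: Boolean vector u
for each j with u_j = 1: update the two entries that depend on u_j
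for s = 1, ..., N+1 do
    pass from z^(s-1) to z^s
    if s >= 2: report (Mu)_(s-1) = 1 iff Query(r+s) - b_(r+s) < σs
end for
undo all updates
```

### 3.1 Signed Permutahedra and Other Bregman Divergences

For $c\ge0$, the signed permutahedron $\mathcal{SPH}(c)$ is the convex hull of all signed permutations of $c$. A differentiable strictly convex $\phi$ defines the divergence
$$\Delta_\Phi(x,z)=\sum_i\big[\phi(x_i)-\phi(z_i)-\phi'(z_i)(x_i-z_i)\big].$$

**Proposition 3.4.** *Theorem 3.3 also holds for the following problems, after applying one increasing affine map to all entries of $z$.*

*(a) Euclidean projection onto $\mathcal{SPH}(c)$, if $c\ge0$.*

*(b) Projection under $\Delta_\Phi$ onto $\mathcal{PH}(x_0\mathbf 1+\rho c)$, for a suitable $\rho>0$ with $1/\rho\le n^{O(1)}$. Here $\phi$ is fixed and is $C^3$ near a rational $x_0$ with $\phi''(x_0)>0$.*

*Proof.* (a) Add a constant to $z$ so that all its entries are at least $c_1$ at all times. This leaves $x'$ unchanged and makes $z-x'\ge0$. For each signed permutation $v$ of $c$,
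$$\langle z-x',v-x'\rangle\le\langle z-x',|v|-x'\rangle\le0.$$
So $x'$ is also the projection onto $\mathcal{SPH}(c)$.

(b) Let $A$ bound the magnitudes of the entries of $c$ and $z$, and let $f(x)=\frac12\|x-z\|^2$. For small $\rho A$, Taylor's theorem gives, uniformly on $\mathcal{PH}(c)$,
$$\frac{\Delta_\Phi(x_0\mathbf 1+\rho x,\ x_0\mathbf 1+\rho z)}{\rho^2\phi''(x_0)}=f(x)+O(\rho nA^3).$$
The minimizer $\hat x$ of the left side thus satisfies $\frac12\|\hat x-x'\|^2\le f(\hat x)-f(x')=O(\rho nA^3)$. An inverse-polynomial $\rho$ makes $\|\hat x-x'\|<\epsilon/2$. Answers with error less than $\rho\epsilon/2$ then suffice. ∎

Theorems 4.1 and 4.3 below carry over to both problems with the same proofs.

## 4 Lower Bounds

### 4.1 Bounds under the OMv Conjecture

**Theorem 4.1.** *Assume the OMv conjecture. Consider a family with $\nu(c)\ge d^{\theta-o(1)}$, where $\theta>0$, and let $\epsilon$ be as in Theorem 3.3. No $\epsilon$-close algorithm for this family has polynomial preprocessing time and cost $O(d^{\theta-\delta})$ for a constant $\delta>0$.*

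*Proof.* Choose a rational $\theta'>0$ with $\theta-\delta<\theta'<\theta$. Given an OMv instance of large dimension $N$, take $d=\lceil N^{1/\theta'}\rceil$. Then $\nu(c)\ge N+3$ and $n\le N^{O(1)}$, and the cost is $O(N^{1-\delta'})$ for some $\delta'>0$.

Run Algorithm 1 on $O(\log N)$ independent copies and take majorities, so that all $N^2$ output bits are correct with probability at least $2/3$. After polynomial preprocessing, this takes time $O(N^{3-\delta'}\log N)$, which contradicts the conjecture. ∎

Following Lim and Wright, let $U$ be the width of an interval containing all dual values $y_r$. Their bounds for one projection are logarithmic in $U/\epsilon$. Part (c) below shows that this dependence becomes polynomial under updates.

**Corollary 4.2.** *Assume the OMv conjecture, and let $\delta>0$. With polynomial preprocessing and a suitable inverse-polynomial accuracy, none of the following costs is achievable.*

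*(a) $O(\min\{d,m\}^{1-\delta})$ for $c^{d,m}$, where $m=\lceil d^{\,p}\rceil$ and $p>0$ is any fixed rational.*

*(b) $O(\kappa^{1-\delta})$ for any family with tiers of length at least $d$ and $\kappa=d^{\theta+o(1)}$, where $\theta>0$.*

*(c) $\tilde O((U/\epsilon)^{1/3-\delta})$ for $c^{d,d}$.*

*Proof.* Parts (a) and (b) follow from Lemma 3.2 and Theorem 4.1.

For (c), run the reduction with $\ell(i)=d+\frac12+\frac1{4d}-\frac id$. This line has $d$ valleys of radius $K=\lfloor d/2\rfloor$. It has $Q=4d$, so $1/\epsilon=40d^3$. The increments of $W$ on $[-K,n+K]$ are $O(1)$, and hence so are those of $H$. By (3), the increments of $G$ are $O(1)$. Each $y_r$ is an average of such increments, so $U=O(1)$. The stated cost would be $\tilde O(d^{1-3\delta})$, which the proof of Theorem 4.1 excludes. ∎

### 4.2 An Unconditional Bound for Warm Starts

In the *probe model*, the algorithm knows $c$, sees each operation, and computes for free. It accesses the current $z$ through three kinds of probe:

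- Given $k$, obtain $z_{(k)}$, its coordinate, and $Z_k$.
- Given a coordinate, obtain its rank.
- Given a number, count the entries that exceed it.

In particular, the pooled value of any interval of ranks (`PoolV` in Lim and Wright) takes two probes. Preprocessing is unrestricted, but only $S$ bits of memory are kept after it and between operations.

**Theorem 4.3.** *There is a constant $A_0$ with the following property. Let $\nu=\nu(c)$ and $1\le S\le\nu^2/A_0$, and let $\epsilon$ be as in Theorem 3.3. For every $\epsilon$-close algorithm in the probe model, there are arbitrarily long sequences on which it makes $\Omega(\min\{\nu,\nu^2/S\})$ expected probes per operation.*

*Proof.* Use Theorem 3.3 with $N=\nu-3$, and let the first and last rows of $M$ be zero. The values written by updates are then independent of $M$.

The entries $b_l$ that depend on $M$ lie in disjoint intervals $(\ell(l)-\sigma/2,\ell(l)+\sigma/2)$, which contain no other entries. The sorted order is therefore independent of $M$, and a counting probe is in doubt about at most one entry. Also, $Z_k$ depends on $M$ only through $E_{k+s}$. Each probe can thus be answered by reading at most two bits of $M$.

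*The distribution.* Let $h=\min\{N,\lfloor4N^2/(A_0S)\rfloor\}$, which is positive for large $A_0$. Form $\lfloor N/h\rfloor$ groups of $h$ columns. They cut rows $2,\dots,N-1$ into $R$ blocks of $h$ bits, where $R\ge N^2/(4h)\ge A_0S/16$. Independently, each block is zero with probability $1/2$ and otherwise contains a single $1$ at a uniform position. Unused columns are zero.

A *phase* runs Algorithm 1 on the indicator vector of every group. It has $O(R)$ operations, restores $z$, and yields a guess for each block as to whether it is zero. The expected fraction of correct guesses is at least $2/3$. Hence at least $0.6R$ guesses are correct with probability at least $1/6$.

*One memory state.* Fix the random coins and a memory state for the start of the phase. The phase becomes a decision tree on the bits of $M$. Assume that it never rereads a bit, and allow it at most $\gamma Rh$ reads, where $\gamma=1/250$. We bound its correct guesses in three parts.

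1. At most $4\gamma R$ blocks receive more than $h/4$ reads.
2. After $i$ zeros in a block, the next read there returns $1$ with probability $1/(2h-i)\le1/h$. By a Chernoff bound, at most $2\gamma R$ ones are found, except with probability $e^{-\gamma R/3}$.
3. Conditioned on the leaf reached, the blocks are independent. A block in which only $i\le h/4$ zeros were read is zero with probability $h/(2h-i)\in[\frac12,\frac47]$. By Hoeffding's inequality, at most $(\frac47+\gamma)R$ such blocks are guessed correctly, except with probability $e^{-2\gamma^2R}$.

Since $\frac47+7\gamma<0.6$, the tree makes $0.6R$ correct guesses with probability at most $2e^{-2\gamma^2R}$.

*All memory states.* For large $A_0$, a union bound over the $2^S$ states gives probability at most $1/12$. So each phase reads more than $\gamma Rh$ bits with probability at least $1/6-1/12$. This is $\Omega(h)$ expected probes per operation. Sum over any number of phases, and fix a matrix that attains the average. ∎

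For $c^{d,m}$ with $m\ge d$ and $S=\tilde O(d)$, the bound is $d/\log^{O(1)}n$. Theorem 5.2(a) below uses $\tilde O(d)$ probes and no memory, and it describes the whole projection by $d-1$ slopes. On these polytopes, keeping that description as a warm start saves at most logarithmic factors in the worst case.

### 4.3 Vectors with Distinct Entries

Since $\nu(c)\le\sqrt n$, the preceding bounds stop at $\sqrt n$. The next result gives evidence that some vectors are harder. The $(\min,+)$-convolution of two sequences $f,g$ is $k\mapsto\min_i(f_i+g_{k-i})$.

**Theorem 4.4.** *Suppose an exact algorithm handles all $c$ with distinct entries, with preprocessing time $O(n^{1+\alpha})$ and cost $O(n^\alpha)$, where $\alpha\ge0$. Then the $(\min,+)$-convolution of sequences of $n$ polynomially bounded integers takes time $\tilde O(n^{1+\alpha})$.*

*Proof.* After reversal and padding, it suffices to compute $\mu_s=\min_{i\in[N]}(f_i+g_{i+s})$ for $s\in[N]$, where all entries lie in $[-A,A]$. Fix integer thresholds $\theta_s\in[-2A,2A]$. Take $n=2N$, $K=N$, $\beta=0$, $\sigma=21A$ and $W_0=H_0=0$. For $i\in[N]$ and $l\in[2N]$, set

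$$W_i=5A,\qquad W_{N+i}=f_i,\qquad H_i=-\theta_i,\qquad H_{N+l}=-g_l.$$

Both $c_i=\ell(i)+W_i-W_{i-1}$ and $b$ are strictly decreasing.

For $s\in[N]$, the right side of (3) is zero at $k=0$ and positive for $k\in[N]$. At $k=N+i$ it equals $f_i+g_{i+s}-\theta_s$. By Lemma 2.1, $y_1<\sigma s$ exactly when $\mu_s<\theta_s$.

One sweep of $O(N)$ operations thus compares every $\mu_s$ with its threshold. Changing the thresholds does not change $c$. So $O(\log A)$ sweeps determine all $\mu_s$ by simultaneous binary search. ∎

In particular, cost $\tilde O(\sqrt n)$ after $\tilde O(n^{3/2})$ preprocessing would give exponent $3/2$ for $(\min,+)$-convolution. The exponent obtained by Alman and Vassilevska Williams (2026) is only slightly below $2$.

## 5 Matching Algorithms: Merging with Slope Trees

Place planar points $(\xi,f)$, in strictly increasing order of $\xi$, at the leaves of a binary tree of height $O(\log n)$. For a node $v$, let $h_v(\lambda)$ be the minimum of $f-\lambda\xi$ over its leaves. If $v$ has left child $v'$ and right child $v''$, then $h_{v'}-h_{v''}$ is strictly increasing and has a unique root $\lambda_v$. We call this root the *slope* of $v$. It plays the role of the pooled value found in a merge step of `MergeAndPool`.

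The *descent* for $\lambda$ goes left at $v$ if $\lambda\le\lambda_v$, and right otherwise. It ends at a leaf that minimizes $f-\lambda\xi$. The following is a form of the method of Overmars and van Leeuwen (1981).

**Lemma 5.1.** *Given the slopes below $v$, we can compute $\lambda_v$ with $O(\log n)$ descents. Given all slopes, one leaf-to-root path determines the slope of the convex minorant between two consecutive leaves.*

*Proof.* For any $\lambda$, descents in the two children reveal the sign of $\lambda-\lambda_v$. Using this test at each visited node, we perform the descent for the unknown $\lambda_v$ in both children. Then $\lambda_v$ is the slope of the segment joining the two leaves reached.

For the second claim, start with the slope of the lowest common ancestor of the two leaves, and move upward. Take the minimum with the parent's slope when arriving from the left, and the maximum when arriving from the right. By induction, the result is the value of $\lambda$ at which the descent switches from ending left of the gap to ending right of it. This is the slope of the minorant across the gap. ∎

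**Theorem 5.2.** *Exact Euclidean projections can be maintained deterministically, after polynomial preprocessing, with the following costs.*

*(a) $\tilde O(d)$ for every $c$.*

*(b) $\tilde O(m)$ if there is a constant $\tau$ with $c_{i+m}=c_i-\tau$ for all $i\le n-m$.*

*In particular, the cost for $c^{d,m}$ is $\tilde O(\min\{d,m\})$.*

*Proof.* Keep the sorted entries of $z$ at the leaves of a balanced search tree with subtree sizes and sums. It supports updates and all probes in $O(\log n)$ time.

(a) Arrange the points $(k,G_k)$ in one implicit balanced tree per tier, with $k=0$ in the first. Join these by a balanced tree with $d-1$ internal nodes. Within tier $j$, the increments $t_j-z_{(k)}$ of $G$ are nondecreasing. The slope of a node inside a tier is therefore the increment between its two halves, which takes one probe. A query computes the other $d-1$ slopes from the bottom up and then finds $y_r$, both by Lemma 5.1.

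(b) Use the search tree itself as the slope tree, with a dummy zero entry at rank $0$. Extend $c$ to all integers by its recurrence.

Slopes are invariant under translation of the points. So the slope of a node depends only on the entries below its two children and on the rank $o$ of its first leaf. Write it as $\lambda_v(o)$. The difference $C_{k+m}-C_k$ is affine in $k$ with slope $-\tau$, so
$$\lambda_v(o+m)=\lambda_v(o)-\tau.$$

Store $\lambda_v(0),\dots,\lambda_v(m-1)$ at every node. A descent from any starting rank now takes $O(\log n)$ time, accumulating sizes and sums as it goes. An update affects $O(\log n)$ nodes. We recompute their $m$ slopes each, from the bottom up, by Lemma 5.1. ∎

Part (a) also holds for unnormalized relative entropy with $c,z>0$. There the ratios $x'_i/z_i$ are the slopes of the convex minorant of the points $(Z_k,C_k)$, and these points are again convex within each tier.

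**Proposition 5.3.** *For every $c$, whether $z\in\mathcal{PH}(c)$ can be maintained at cost $\tilde O(1)$.*

*Proof.* Membership means that $Z_n=C_n$ and $Z_k\le C_k$ for all $k$. By (2), the inequalities hold exactly when $f_j=a_j-\sum_i\max\{z_i-t_j,0\}$ is nonnegative for every $j$.

Keep a slope tree on the points $(t_j,f_j)$. Inserting or deleting an entry of $z$ adds an affine function to a prefix of these points. Record this function at the roots of $O(\log d)$ subtrees, inside which it shifts all slopes equally. Then recompute the slopes of their $O(\log d)$ ancestors. The descent for $\lambda=0$ finds $\min_jf_j$. ∎

## 6 Handling Vectors That No Line Crosses Often

We now prove a converse to Corollary 4.2(b).

**Theorem 6.1.** *If all tiers have length at least $d$, exact Euclidean projections can be maintained deterministically at cost $\tilde O(\kappa^{1/6}d^{5/6})$, after polynomial preprocessing.*

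The idea is that a small shift of ranks acts as a linear functional on a fixed set of points in three dimensions. A few precomputed supporting planes confine its minimizer to a convex region that meets few steps.

Put $\alpha=(\kappa/d)^{1/6}$ and $w=\lceil\alpha^{-3}\rceil\le d$. Define the *extended steps*
$$T_j=\big([e_{j-1}-w,e_j+w]\cap[0,n]\big)\times\{t_j\}.$$
Build a balanced binary tree on the tiers. Let $|v|$ be the number of tiers below node $v$, and store at $v$ the convex hull of their extended steps.

**Lemma 6.2.** *Let $g$ be a nonconstant affine function on the plane. The line $g=0$ meets at most $3\kappa$ extended steps. In $\tilde O(\kappa)$ time we can list them and divide the others into $\tilde O(\kappa)$ intervals, on each of which $g$ has constant sign.*

*Proof.* Each $T_j$ is covered by step $j$ and its horizontal translates by $\pm w$. This proves the first claim.

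Call $j$ a *change* if $T_j$ and $T_{j+1}$ lie strictly on opposite sides of the line. Both contain a point with abscissa $e_j$, so $T_j$ must be above the line and $T_{j+1}$ below it. Between two changes, the line therefore meets an extended step. So there are at most $3\kappa+1$ changes.

Search the tree from the root, stopping wherever $g$ has a strict constant sign on the stored hull. This test is a binary search. A node at which we do not stop contains a change or a step met by the line. There are $O(\kappa)$ such nodes on each level. ∎

We use the weak net theorem of Alon et al. (1992). For every finite planar set there are $O(\alpha^{-2})$ points in its convex hull that hit every convex set containing at least an $\alpha$-fraction of it. Their construction intersects a vertical bisector with the segments between the given points, selects quantiles of the crossings, and recurses on both sides. It takes polynomial time and, in our setting, produces $O(\log n)$-bit rational points.

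For each internal node $v$, we precompute such a net $Y_v$ for the midpoints of its steps. Next fix a vector $\bar z$, stored in a search tree, with sorted prefix sums $\bar Z_l$. For integers $l$ with $(l,t_j)\in T_j$, put
$$F(l,j)=a_j+t_jl-\bar Z_l.$$

**Lemma 6.3.** *After $\tilde O(d/\alpha^2)$ time spent on $\bar z$, we can compute*
$$\mu=\min\{F(l,j)+st_j-\lambda l\ :\ j\text{ below }v,\ (l,t_j)\in T_j\}$$
*in time $\tilde O(\alpha|v|+\kappa/\alpha^2)$, for any node $v$ and any $O(\log n)$-bit numbers $s,\lambda$.*

*Proof.* Since $F$ is convex in $l$, binary search minimizes $F$ plus an affine function over one tier in $\tilde O(1)$ time. This handles the leaves.

For each internal node $v$ and each $q\in Y_v$, find an affine function $P_q$ that maximizes $P_q(q)$ subject to $P_q(l,t_j)\le F(l,j)$ for all pairs below $v$. This linear program has three variables and $O(\log n)$-bit coefficients. It is feasible, and it is bounded because $q$ lies in the convex hull of the points $(l,t_j)$.

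Separation takes $\tilde O(|v|)$ time. The ellipsoid method therefore solves the program exactly in $\tilde O(|v|)$ time (Grötschel et al., 1988, Theorem 6.4.9). The total over all nodes and net points is $\tilde O(d/\alpha^2)$. By duality, $(q,P_q(q))$ is a convex combination of the points $(l,t_j,F(l,j))$.

Given $s$ and $\lambda$, put
$$\Lambda(l,t)=st-\lambda l,\qquad \hat\mu=\min_{q\in Y_v}(P_q+\Lambda)(q),\qquad g_q=P_q+\Lambda-\hat\mu.$$
The convex combinations show that $\mu\le\hat\mu$. If $\mu<\hat\mu$, then a minimizing pair satisfies $g_q(l,t_j)<0$ for all $q$. We also have $g_q(q)\ge0$, so if some $g_q$ is constant, then $\mu=\hat\mu$.

Otherwise, call a tier below $v$ a *candidate* if each $g_q$ is nonpositive somewhere on its extended step. Applying Lemma 6.2 to every $g_q$ and intersecting the resulting lists gives the candidates, as a union of intervals, in $\tilde O(\kappa/\alpha^2)$ time.

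Only $O(\kappa/\alpha^2)$ candidates meet one of the lines $g_q=0$. The others lie in the convex set where all $g_q$ are negative. That set avoids $Y_v$, so it contains fewer than $\alpha|v|$ midpoints. We minimize over each candidate and return the least of these values and $\hat\mu$. ∎

*Proof of Theorem 6.1.* Keep $z$ and an older copy $\bar z$ in separate search trees. After every $w$ updates, bring $\bar z$ up to date and rebuild the structure of Lemma 6.3. The amortized cost is $\tilde O(d/(\alpha^2w))=\tilde O(\alpha d)$.

The two sorted lists differ by at most $w$ insertions and $w$ deletions. In $\tilde O(w)$ time we can therefore divide the ranks $0,\dots,n$ into $O(w)$ intervals $I$, each with constants $s$ and $\zeta$ such that
$$|s|\le w,\qquad Z_k=\bar Z_{k-s}+\zeta\quad(k\in I).$$
For a query at rank $r$, we also cut between $r-1$ and $r$. To evaluate $\psi_r(\lambda)$, it suffices to minimize $G_k-\lambda k$ on each interval.

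Call tier $j$ *interior* to $I$ if all ranks from $e_{j-1}-2w$ to $e_j+2w$ lie in $I$. Tiers have length at least $w$, so only $O(1)$ other tiers meet $I$. We handle those by binary search, since $G$ is convex on each tier.

For an interior tier and $(l,t_j)\in T_j$, the rank $k=l+s$ lies in $I$. By (2),
$$F(l,j)+st_j-\lambda l-(\lambda s+\zeta)=a_j+t_jk-Z_k-\lambda k\ \ge\ G_k-\lambda k.$$
Equality holds when $k$ belongs to tier $j$, and every rank of that tier arises from some $l$. The interior tiers can thus be handled by applying Lemma 6.3 to the $O(\log d)$ nodes that partition them.

The nodes used for different intervals are disjoint. One evaluation of $\psi_r$ therefore takes time $\tilde O(\alpha d+w\kappa/\alpha^2)=\tilde O(\alpha d)$. The root $y_r$ is a fraction whose numerator and denominator have magnitude $n^{O(1)}$. We recover it exactly by $O(\log n)$ bisection steps and continued fraction rounding. Finally, $\alpha d=\kappa^{1/6}d^{5/6}$. ∎

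Combining Theorem 6.1 with Corollary 4.2(b) gives a characterization.

**Corollary 6.4.** *Assume the OMv conjecture. Consider a family with tiers of length at least $d$ and $\kappa=d^{\theta+o(1)}$. Its exact Euclidean projections can be maintained with polynomial preprocessing and cost $O(d^{1-\delta})$ for some $\delta>0$ if and only if $\theta<1$.*

For $\theta<1$, our results place the optimal exponent between $\theta$ and $(5+\theta)/6$ but do not determine it. The worst-case exponent for $d>\sqrt n$ also remains open.
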